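# From PSPACE to NP: Approximately Robust Strategies in Acyclic Games with Multiple Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust strategies, in the sense of Lorenz dominance, in explicitly given acyclic game graphs whose nonnegative costs depend on $m$ scenarios. Deciding whether a target Lorenz vector can be guaranteed is PSPACE-hard. We show that refuting a target falls into NP once a tolerance $\alpha=O(\log^2 m\,(\log\log m)^2)$ is allowed. A polynomial-time algorithm with an NP oracle either finds a short refutation or plays within a factor $\alpha$ of the target. The exponent 2 is optimal, in that tolerance $(\log m)^{2-\varepsilon}$ remains PSPACE-hard under quasi-polynomial reductions. Without the oracle, the Exponential Time Hypothesis excludes even tolerance $m^{1-\varepsilon}$ in polynomial time. Finally, for games without chance moves, the algorithm is extended to OWA criteria with nonincreasing weights.

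## 1 INTRODUCTION

When costs in a state space graph depend on scenarios, a solution is valued by a vector. Perny and Spanjaard (2003) argue on axiomatic grounds that such vectors should be compared by generalized Lorenz dominance. They observe that weighted sums miss robust solutions and that the Bellman principle fails. They close by proposing extensions to probabilities, planning and game search. Related problems have since been studied for:

• *paths:* approximation schemes exist for a fixed number $m$ of scenarios (Papadimitriou and Yannakakis, 2000). For unbounded $m$ and $n$ nodes, the minimax cost can be approximated within $O(\log n\log m)$ in quasi-polynomial time (Li et al., 2024), which is nearly optimal (Carlson et al., 2026).

• *plans:* Perny et al. (2013) approximate the Lorenz-optimal vectors of expected values in Markov decision processes. Bounds on the cost of every trajectory can be approximated when their number is constant (McMahan, 2025).

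• *games:* deciding whether a vector of bounds can be enforced against an opponent is PSPACE-complete (Brihaye and Goeminne, 2023). For unbounded $m$, we know of no earlier approximation that improves substantially on the factor $m$ obtained by adding up the scenarios.

Games are harder than paths because both players may need strategies of exponential size, so that neither answer has an evident short proof. Weighted sums do not supply one:

**Example 1.** *Road $i$, for $i=1,\dots,m$, costs 1 in scenario $i$ and 0 in the others. At each of $t$ stages an agent proposes two roads and an opponent closes one. The agent takes the other, and must propose it again at the next stage. By always leaving the same road open, the opponent inflicts cost $t$ in one scenario. Yet for any weights adding up to 1, the agent pays a weighted cost of at most $t/(m-1)$ by proposing the two lightest roads. Weights chosen after the first stage would reveal the true cost.*

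We therefore let the opponent change the weights during the play, at a charge. Our main result is that *a menu of polynomially many weight vectors always suffices*, up to a factor
$$\alpha(m)=O(\log^2 m\,(\log\log m)^2)$$
that does not depend on the size of the graph. For explicit acyclic games with nonnegative costs, possibly with chance moves, we obtain:

• a short, efficiently checkable refutation of every target that remains infeasible when multiplied by $\alpha(m)$;

• an algorithm, polynomial with an NP oracle, that computes $O(m\log m)$ strategies approximating all Lorenz-non-dominated strategies within $4\alpha(m)$;

• the classification in Table 1.

| Tolerance | Complexity of refuting a target |
|---|---|
| at most $(\log m)^{2-\varepsilon}$ | PSPACE-hard (quasi-polynomial reductions) |
| from $\alpha(m)$ to $2^{(\log m)^{1-\varepsilon}}$ | NP-complete |
| from $\alpha(m)$ to $m^{1-\varepsilon}$ | in NP; not in P under the Exponential Time Hypothesis |
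| $m$ | in P |

Table 1: The effect of tolerance, for any fixed $0<\varepsilon<1$.

Approximation thus removes alternation, much as it brings counting down to the polynomial hierarchy (Stockmeyer, 1983). Short refutations were known in multidimensional energy games for the question of whether *some* finite credit suffices (Chatterjee et al., 2010). Here they concern the amount.

Our exponential prices come from online load balancing (Aspnes et al., 1997). Solving nested subproblems in the context of earlier choices is the principle of recursive greedy (Chekuri and Pál, 2005), which uses quasi-polynomially many contexts. The closest techniques to ours are its recent polynomial-time replacements for one-player submodular maximization, by Rohwedder (2026) and by Belgi and Nutov (2026). The latter build on the history exchanges of Hajiaghayi and Yun, which revise the earlier choices of a path. A player cannot revise past moves, and our strategy keeps its true history.

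Section 2 defines robustness in games. Section 3 gives the lower bounds, the refutations and the algorithm. Section 4 treats OWA and other criteria.

## 2 DEFINING ROBUSTNESS IN GAMES

Throughout, $m\ge4$, logarithms are binary and $x^+=\max(x,0)$. Vectors are compared componentwise.

**Definition 1.** *A* game *is an explicitly given acyclic graph on a set $V$ of $n$ nodes, with a source $v_0$ and a cost vector $c(e)\in\mathbb Q_+^m$ on each arc. Nodes without outgoing arcs are* goals*. At every other node, the next arc is selected by the agent, by the opponent, or by chance with given rational probabilities.*

A strategy selects an arc at each of its owner's nodes, as a function of the history. Strategies $\sigma$ of the agent and $\tau$ of the opponent determine a random path from $v_0$ to a goal. Let $Y$ be its cost vector.

**Definition 2.** *For $k=1,\dots,m$, let*
$$L_k(\sigma,\tau)=\min_{\theta\ge0}\Big(k\theta+\mathbb E\sum_{i=1}^m(Y_i-\theta)^+\Big),\qquad L_k(\sigma)=\max_\tau L_k(\sigma,\tau).$$
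*We call $L(\sigma)$ the* Lorenz vector guaranteed *by $\sigma$. We say that $\sigma$* L-dominates *$\sigma'$ if $L(\sigma)\le L(\sigma')$.*

Without chance nodes, $L_k(\sigma,\tau)$ is the sum $L_k(Y)$ of the $k$ largest components of $Y$, as in Perny and Spanjaard (2003). In general, $L_k(\sigma,\tau)/k$ is the mean cost over the worst fraction $k/m$ of outcomes, for a uniformly random, unobserved scenario (Rockafellar and Uryasev, 2002). This gives second order stochastic dominance at $m$ levels.

The definition implies $L_m(\sigma,\tau)=\mathbb E\sum_iY_i$ and
$$L_k\le L_{k'}\le (k'/k)\,L_k\qquad(k\le k').\tag{1}$$
Backward induction computes $\mu=\min_\sigma L_m(\sigma)$ and a strategy $\sigma_0$ attaining it. By (1), $L_k(\sigma_0)\le\mu\le mL_k(\sigma)$ for all $k$ and $\sigma$. This proves the last line of Table 1, which concerns the following problem.

**Definition 3.** *An instance of* Refute$(\alpha)$ *is a game with a positive rational target $b=(b_1,\dots,b_m)$. It is* positive *if no $\sigma$ has $L(\sigma)\le\alpha b$, and* negative *if some $\sigma$ has $L(\sigma)\le b$. Other instances may be answered arbitrarily.*

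Without chance nodes, the target $b_k=k$ asks for cost at most 1 in every scenario and every play. This is also the feasibility problem for a finite-horizon Markov decision process with $m$ almost-sure bounds on nonnegative costs: the opponent selects the transitions of positive probability.

## 3 SEARCH FOR ROBUST STRATEGIES

### 3.1 COMPUTATIONAL COMPLEXITY

The games in this subsection have no chance nodes. Their *value* is $\min_\sigma L_1(\sigma)$, and the targets are proportional to $(1,2,\dots,m)$. Fix $0<\varepsilon<1$.

The first reduction adapts the recursive construction of Carlson et al. (2026) to games.

**Proposition 1.** Refute$((\log m)^{2-\varepsilon})$ *is PSPACE-hard under quasi-polynomial-time reductions.*

**Proof.** By Condon et al. (1995), the following problem is PSPACE-hard for some constant $0<\gamma<1$.

*instance:* A quantified 3-CNF formula of size $\nu$.

*question:* Can the existential player satisfy all clauses, or can the universal player falsify at least a fraction $\gamma$ of them?

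Let $O$ be the set of occurrences of variables in clauses, and fix a depth $D$. The game is a *block* of generation 0. A block of generation $D$ is a single arc. A block of an earlier generation has two phases, which use distinct blocks of the next generation as sub-blocks.

1. The variables are set in order, by the agent if existential and by the opponent otherwise. When a variable receives value $x$, the play traverses a sub-block tagged $(o,x)$ for each of its occurrences $o$.
2. For each clause, the agent selects a satisfying assignment of its variables. For each occurrence $o$ in the clause, with selected value $x'$, the play traverses a sub-block tagged $(o,1-x')$.

A traversed block *lies at $o$* if $x'\ne x$.

There are at most $(9|O|+1)^D$ blocks. Give each block $u$ a distinct binary polynomial $f_u$ of degree at most $\lambda=O(D\log\nu)$. Take a binary field $\mathbb F$ with $2\lambda D^2\le|\mathbb F|<4\lambda D^2$. Following Alon et al. (1992), for $r=(\xi,\zeta)\in\mathbb F^2$ let $\chi_r(u)$ be the inner product modulo 2 of the bit vectors $f_u(\xi)$ and $\zeta$. For $u\ne u'$,
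$$\mathbb E_r(-1)^{\chi_r(u)+\chi_r(u')}=\Pr_\xi[f_u(\xi)=f_{u'}(\xi)]\le\frac1{2D^2}.\tag{2}$$

A scenario is a sequence of triples $(o_t,r_t,s_t)\in O\times\mathbb F^2\times\{0,1\}$, for $t=1,\dots,D$. The root is *alive*. A block of generation $t$ with tag $(o,x)$ is alive if its parent $u$ is alive, $o=o_t$, and $x+\chi_{r_t}(u)\equiv s_t\pmod 2$. Alive blocks of generation $D$ cost 1. All other arcs cost 0.

Fix a play, and let $y_t$ count the traversed alive blocks of generation $t$. Such a block, in generation $t-1$, has one traversed alive sub-block if it does not lie at $o_t$, and zero or two if it does. Hence $y_0=1$ and
$$y_t=y_{t-1}+\sum_u(-1)^{x_u+\chi_{r_t}(u)+s_t}.\tag{3}$$
The sum is over the blocks counted by $y_{t-1}$ that lie at $o_t$, and $x_u$ is the value of $o_t$ in the first phase of $u$.

If the formula is true, the agent need never lie, and every scenario costs 1.

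In the other case, the opponent forces every traversed block to lie at $\gamma|O|/3$ occurrences or more. We choose the triples successively. For some $o_t$, the sum in (3) has $z\ge\gamma y_{t-1}/3$ terms. If $y_{t-1}\le D^2$, its mean square over $r_t$ is at least $z-z^2/(2D^2)\ge z/2$, by (2). Suitable $r_t$ and $s_t$ then give
$$y_t\ge y_{t-1}+\sqrt{\gamma y_{t-1}/6},\qquad\text{hence}\qquad\sqrt{y_t}\ge\sqrt{y_{t-1}}+\sqrt{\gamma/54}.$$
If $y_{t-1}>D^2$, choose $s_t$ so that $y_t\ge y_{t-1}$. Thus some scenario costs at least $\gamma D^2/54$.

Take $D=\lceil\log\nu\rceil^{\lceil2/\varepsilon\rceil}$. The game has quasi-polynomial size, and $\log m=O(D\log\nu)=O(D^{1+\varepsilon/2})$. Therefore $(\log m)^{2-\varepsilon}=o(D^2)$. □

For $D=1$ the reduction is polynomial and separates values 1 and 2, so the exact problem is PSPACE-hard in the usual sense.

For larger tolerances we use monotone circuits.

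**Lemma 1.** *Suppose a nonconstant monotone circuit has $m$ inputs, of which at least $\omega$ must be true to satisfy it, and $\omega$ suffice. One can construct in polynomial time a game with $m$ scenarios and value $\lceil m/\omega\rceil$.*

**Proof.** The game has $m$ rounds. Each goes from the output of the circuit to an input, the agent choosing at AND gates and the opponent at OR gates. Reaching input $i$ costs 1 in scenario $i$.

The opponent can end every round in a fixed satisfying set of size $\omega$, which gives the lower bound. Conversely, before any round, fewer than $\omega$ scenarios have reached cost $\lceil m/\omega\rceil$. They do not satisfy the circuit, so the agent can avoid them. □

The Exponential Time Hypothesis implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. The second part of the next proof combines hashing, as in Marx (2013), with dispersers, as in Umans (1999).

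**Proposition 2.** Refute$(2^{(\log m)^{1-\varepsilon}})$ *is NP-hard. Under the Exponential Time Hypothesis,* Refute$(m^{1-\varepsilon})$ *has no polynomial-time algorithm.*

**Proof.** For monotone formulas of size $\nu$ and every $\delta>0$, it is NP-hard to distinguish $\omega\le\omega_0$ from $\omega\ge2^{(\log\nu)^{1-\delta}}\omega_0$ (Dinur and Safra, 2004). Lemma 1, with $\delta=\varepsilon/2$, gives the first claim.

For the second, split the $\nu$ variables of a 3-CNF formula into $\lceil\sqrt\nu\rceil$ groups of size at most $\lceil\sqrt\nu\rceil$. A *label* is a group together with an assignment of its variables, coded as a $\nu$-bit integer.

The extractors of Guruswami et al. (2009) give an absolute constant $C$ with the following property. If $m$ is a power of two and $m^2\le2^\nu$, one can compute in polynomial time, for each $\nu$-bit integer $a$, a set $\Gamma(a)\subseteq\{1,\dots,m\}$ of size at most $\nu^C$, such that the sets of any $m^2$ integers cover more than $m/2$ elements. Take the least power of two $m\ge\nu^{(C+2)/\varepsilon}$.

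Call a label $a$ *present* if all inputs in $\Gamma(a)$ are true. A monotone circuit of size $2^{O(\sqrt\nu\log\nu)}$ expresses this condition:

> For each of the first $\nu m^4$ primes, one can assign a residue modulo that prime to every group, so that each clause is satisfied by some present labels of the groups it meets, having the assigned residues.

If the formula is satisfiable, then $\omega\le\nu^{C+1}$, and the game of Lemma 1 has value above $2m^{1-\varepsilon}$. In particular, a constantly false circuit shows unsatisfiability directly.

Conversely, suppose that at most $m/2$ true inputs satisfy the circuit. Fewer than $m^2$ labels are present. The product of their pairwise differences has fewer than $\nu m^4$ prime factors, so one of our primes separates them all. Its residues identify at most one present label per group, and these labels satisfy every clause. Hence an unsatisfiable formula gives $\omega>m/2$ and value at most 2. A polynomial-time algorithm would thus solve 3-SAT in time $2^{o(\nu)}$. □

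### 3.2 REFUTATIONS

We now allow chance nodes, and consider a slightly more general problem that will also serve in Section 4. A *budget* $\beta$ consists of an integer $1\le k_\beta\le m$ and its own cost vectors $c^\beta(e)\in\mathbb Q_+^m$. It is *met* if $L^\beta_{k_\beta}(\sigma,\tau)\le k_\beta$, where the superscript indicates the costs used.

Suppose there are $G$ budgets. Put $M=Gm$ and $N=2M^2$, and let $u_\beta$ be the least power of two at least $M/k_\beta$.

A *price vector* $p$ has integer entries $0\le p_{\beta i}\le u_\beta$. Their sum $|p|$ is at most $N$. The *toll* of an arc is
$$w_p(e)=\sum_{\beta,i}\Big(p_{\beta i}\min(c^\beta_i(e),1)+u_\beta\,(c^\beta_i(e)-1)^+\Big).$$
The *charge* for changing prices from $q$ to $q'$ is $d(q,q')=\sum_{\beta,i}(q'_{\beta i}-q_{\beta i})^+$. It satisfies the triangle inequality.

A *table* is a function $H:V\to\mathbb Q_+$. Let $\Phi_pH(v)$ be the minimum, maximum or expectation of $w_p(e)+H(v')$ over arcs $e=(v,v')$, according as $v$ belongs to the agent, the opponent or chance. At goals, put $\Phi_pH(v)=0$.

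**Definition 4.** *A* menu *is a set $A$ of price vectors. Given also $p$ and $H$, let $(U_q)$, for $q\in A\cup\{p\}$, be the least family of tables such that*
$$U_p\ge H,\qquad U_q\ge\Phi_qU_q,\qquad U_q\ge U_{q'}-d(q,q')\quad\text{for all }q,q'.\tag{4}$$
*We write $H[p,A]=U_p$.*

By the triangle inequality, this family exists. It is computed in polynomial time by backward induction:
$$U_q(v)=\max\Big(H(v)-d(q,p),\ \max_{q'}\big(\Phi_{q'}U_{q'}(v)-d(q,q')\big)\Big).\tag{5}$$

**Lemma 2.** *(a) If $H'\le H[p,A]$, then $H'[p,A']\le H[p,A\cup A']$.*

*(b) If $p'\ge p$, then $H[p',A]\le H[p,A\cup\{p'\}]+|p'|-|p|$.*

**Proof.** (a) Let $U$ be the family defining $H[p,A\cup A']$. Restricting it to $A\cup\{p\}$ shows that $U_p\ge H[p,A]\ge H'$. Its restriction to $A'\cup\{p\}$ therefore satisfies (4) for $H'$.

(b) Let $U$ define $H[p,A\cup\{p'\}]$. Since $d(p',p)=0$, we have $U_{p'}\ge U_p\ge H$. Restriction gives $H[p',A]\le U_{p'}\le U_p+d(p,p')$. □

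Let $\mathbf 0$ denote the zero table. A *refutation* is a menu $A$ with $\mathbf 0[0,A](v_0)>2GM$. It can be checked by (5).

**Proposition 3.** *A refutation $A$ yields an opponent strategy with at most $|A|+1$ memory states, against which no strategy of the agent meets all budgets.*

**Proof.** For $H=\mathbf 0$ and $p=0$, the second term in (5) always attains the maximum, and all tables vanish at goals. The opponent remembers a price vector $q$, initially 0. Before each move he replaces it by a maximizing $q'$ in (5). At his own nodes he selects an arc attaining $\Phi_{q'}U_{q'}$. By telescoping, the expected total of tolls minus charges exceeds $2GM$, whatever the agent does.

Fix a play and a coordinate $(\beta,i)$. Let $X$ be the sum of $\min(c_i^\beta(e),1)$ along the play, let $Y=Y_i^\beta$, and let $\bar q$ be the highest price used. The charges for this coordinate are at least $\bar q$. Its tolls are at most
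$$\bar qX+u_\beta(Y-X)\le\bar q+u_\beta\big((X-1)^++Y-X\big)=\bar q+u_\beta(Y-1)^+,$$
because $Y>X$ implies $X\ge1$.

If $\beta$ is met, the minimizing $\theta$ in Definition 2 is at most 1, so $\mathbb E\sum_i(Y_i^\beta-1)^+\le k_\beta$. If all budgets were met, expected tolls minus charges would be at most $\sum_\beta u_\beta k_\beta\le2GM$, a contradiction. □

### 3.3 ALGORITHM

It remains to play well when no short refutation is found. The agent will move greedily with respect to a table that no menu can raise by much, relative to the size of that menu. In this subsection, *compute* means compute in polynomial time with an NP oracle.

Let $\ell$, $K$ and $R$ be the least positive integers with
$$2^\ell>N,\qquad K^\ell>n,\qquad2^R>\ell.$$
Put $B=2R$, let $h$ be the least integer with $B^h>N$, and put $S_j=(4BK)^j$. Since $h\le\ell$ and $K^\ell\le2^\ell n$, we have $S_h\le8BN^4n$, which is polynomial.

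**Definition 5.** *A triple $(p,H,F)$ with $\emptyset\ne F\subseteq V$ is* $(g,S)$-stable *if $H\ge\Phi_pH$ and every menu $A$ satisfies*
$$S\,|F|\sum_{v\in F}\Big\lfloor\frac{H[p,A](v)-H(v)}{g}\Big\rfloor\le|A|.\tag{6}$$
*A* frame of level $j$ *is a $(B^j,S_j)$-stable triple.*

All tables used below arise from $H_{\min}=\mathbf 0[0,\emptyset]$ by repeated operations $H\mapsto H[p,A]$. They remain below $H_{\max}=\mathbf 0[u,\emptyset]$, where $u$ is the largest price vector, since the constant family $U_q=H_{\max}$ satisfies (4). Prices change a toll by at most $N$, so
$$H_{\min}\le H\le H_{\min}+nN.\tag{7}$$

These tables also have polynomial bit length. Let $D_0$ and $D_1$ be common denominators of the costs and of the probabilities. If the longest path from $v$ has $t$ arcs, then $H(v)$ is a multiple of $1/(D_0D_1^t)$, a property preserved by (5).

**Lemma 3.** *Given such a table $H$, a price vector $p$, a set $F\ne\emptyset$ and integers $g\ge1$ and $1\le S\le S_h$, one can compute $H'$ and $A$ such that $(p,H',F)$ is $(g,S)$-stable and*
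$$H\le H'\le H[p,A],\qquad|A|\le S|F|\sum_{v\in F}\frac{H'(v)-H(v)}g.$$

**Proof.** Start with $H'=H[p,\emptyset]$ and $A=\emptyset$. While some menu $A'$ violates (6) for $H'$, replace $H'$ by $H'[p,A']$ and add $A'$ to $A$.

By (7), a violating menu has fewer than $Sn^3N$ elements, so the oracle finds one if one exists. Each iteration raises some entry by at least 1, so there are at most $n^2N$ iterations. Lemma 2(a) maintains $H'\le H[p,A]$, and (4) maintains $H'\ge\Phi_pH'$. Adding the violated inequalities bounds $|A|$. □

The next lemma is the key step. After a rise in prices, restoring stability may raise some entries considerably. If they were numerous, the menu responsible would contradict the stability of the old frame. We can therefore start again on these entries alone, with a much smaller menu. The doubly exponential shrinking that results is in the spirit of Seymour (1995).

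**Lemma 4.** *Let $(p,H,F)$ be a frame of level $j+1\le h$. Let $p'\ge p$ with $|p'|-|p|\le B^{j+1}$. One can compute a chain*
$$F=F^0\supseteq F^1\supseteq\dots\supseteq F^R=\emptyset$$
*and, for each nonempty $F^r$, a frame $(p',H^r,F^r)$ of level $j$, such that $H^r\ge H$ everywhere and*
$$H^r(v)<H(v)+2B^{j+1}\qquad\text{for }v\in F^r\setminus F^{r+1}.\tag{8}$$

**Proof.** Put $g=B^{j+1}$. Given $F^r\ne\emptyset$, apply Lemma 3 to $H$, $p'$ and $F^r$, with parameters $(B^j,S_j)$. Call the results $H^r$ and $A$. Define
$$F^{r+1}=\{v\in F^r:H^r(v)\ge H(v)+2g\},\qquad Z=\sum_{v\in F^r}\Big(\Big\lfloor\frac{H^r(v)-H(v)}g\Big\rfloor-1\Big)^+.$$
Then (8) holds, and $|F^{r+1}|\le Z$.

By Lemma 2(b), $H[p,A\cup\{p'\}]\ge\max(H,H^r-g)$. Stability of the given frame therefore yields
$$S_{j+1}|F|\,Z\le|A|+1.$$
On the other hand, $\sum_{v\in F^r}(H^r(v)-H(v))/g\le Z+2|F^r|$. So Lemma 3 gives
$$|A|+1\le BS_j|F^r|\,(Z+2|F^r|)+1\le BS_j\big(|F|\,Z+3|F^r|^2\big).$$
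Since $S_{j+1}=4BKS_j$, we obtain $(4K-1)|F|Z\le3|F^r|^2$. Hence
$$\frac{|F^{r+1}|}{|F|}\le\frac1K\Big(\frac{|F^r|}{|F|}\Big)^2.$$
It follows that $|F^R|/|F|\le K^{-(2^R-1)}\le K^{-\ell}<1/n$, so $F^R$ is empty. □

Put $\Lambda=8hR^2$ and $T=2\Lambda+1$. The algorithm maintains one frame $(p_j,H_j,F_j)$ at each level $j=0,\dots,h$, as follows.

**Initialization:** apply Lemma 3 to $H_{\min}$, the zero price vector and $V$, with parameters $(1,S_h)$. Call the results $H^*$ and $A^*$. Lemma 2(a) gives $H^*\le\mathbf 0[0,A^*]$. If $H^*(v_0)>2GM$, return the refutation $A^*$, which has at most $S_hn^3N$ elements. Otherwise give every level the triple $(0,H^*,V)$, which is a frame of each level.

**Prices:** let $X_{\beta i}$ be the sum of $\min(c_i^\beta(e),1)$ over the arcs played so far. The current prices are
$$p_{\beta i}=\min\big(u_\beta,\,2^{\lfloor X_{\beta i}/T\rfloor}\big).$$
Record their growth from zero as a sequence of unit increments $q^0\le q^1\le\cdots$, with $|q^a|=a$. When the current vector is $q^a$, level $j$ is assigned $q^{a'}$, where $a'$ is $a$ rounded down to a multiple of $B^j$. Thus level $h$ always has zero prices and level 0 has the current prices. The prices of levels $j$ and $j+1$ differ by fewer than $B^{j+1}$ increments.

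**Updating:** before every move, including those of the opponent and of chance, let $v$ be the current node. For $j=h-1,\dots,0$:

1. If level $j+1$ has just been rebuilt, or if the vector assigned to level $j$ has changed, compute a new chain by Lemma 4 from that vector and the frame of level $j+1$.
2. If the chain is new, or if $v\notin F_j$, *rebuild* level $j$: adopt the frame of its chain whose index $r$ satisfies $v\in F^r\setminus F^{r+1}$.

This index exists because $v\in F_{j+1}=F^0$ by then. A level that has no chain yet still has $F_j=V$.

**Move:** at an agent node, select an arc attaining the minimum in $\Phi_{p_0}H_0(v)$.

**Proposition 4.** *Let $W$ be the total toll of the play, each arc being priced at the current vector. Let $a$ be the sum of the prices at the last move. Against every opponent,*
$$\mathbb E\,W\le H^*(v_0)+\Lambda\,\mathbb E\,a.$$

**Proof.** Fix a play, and let $n_j$ count the rebuilds of level $j$, with $n_h=0$. Level $j$ computes at most $n_{j+1}+a/B^j$ chains. While a chain is kept, each further rebuild strictly decreases $r$. Therefore
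$$n_j\le R\,(n_{j+1}+a/B^j).$$
Since $B=2R$, downward induction gives $n_j\le2Ra/B^j$.

After every update, $H_0\ge H_1\ge\dots\ge H_h$. Consider an update in which $j$ is the highest level rebuilt. All lower levels are rebuilt too. By (8), the new $H_0(v)$ is at most $H_{j+1}(v)+\sum_{i\le j}2B^{i+1}$. The table $H_{j+1}$ is unchanged, so $H_{j+1}(v)$ is at most the old $H_0(v)$. Over the whole play, updates thus raise $H_0$ at the current node by a total of at most
$$\sum_{j<h}2B^{j+1}n_j\le4hRB\,a=\Lambda a.$$

Finally, $H_0\ge\Phi_{p_0}H_0$. So every move $e=(v,v')$ satisfies $w_{p_0}(e)+H_0(v')\le H_0(v)$ in conditional expectation. Summing over the moves, and using $H_0\ge0$ at the end, proves the claim. □

**Theorem 1.** *For any game with $G$ budgets, one can compute either a refutation of polynomial size or a strategy $\sigma$ with $L^\beta_{k_\beta}(\sigma)\le\rho k_\beta$ for every $\beta$, where $M=Gm$ and*
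$$\rho=O\big(G+\log^2M\,(\log\log M)^2\big).$$
*Each move of $\sigma$ is computed from the history in polynomial time with an NP oracle.*

**Proof.** Suppose that the initialization returns no refutation, so $H^*(v_0)\le2GM$.

A move adds at most 1 to $X_{\beta i}$. If $p_{\beta i}$ has reached $2^t$, then for each $t'<t$ the moves made at price $2^{t'}$ have added at least $T-1$ to $X_{\beta i}$. This coordinate has then contributed at least $(T-1)(2^t-1)$ to $W$. Consequently $a\le M+W/(2\Lambda)$, and Proposition 4 gives
$$\mathbb E\,W\le(4G+2\Lambda)M.$$

The moves made while $p_{\beta i}<u_\beta$ add at most $\theta=T\log(2M)+1$ to $X_{\beta i}$. All the rest of $Y_i^\beta$ is tolled at rate $u_\beta\ge M/k_\beta$. Hence $\sum_i(Y_i^\beta-\theta)^+\le k_\beta W/M$, and
$$L^\beta_{k_\beta}(\sigma)\le k_\beta\,(\theta+4G+2\Lambda).$$
Since $h=O(\log M)$ and $R=O(\log\log M)$, this is the stated bound. Each update uses at most $hR$ applications of Lemma 3. □

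We can now return to Lorenz dominance. The enumeration in part (c) follows Chakrabarty and Swamy (2019).

**Theorem 2.** *There is $\alpha(m)=O(\log^2m\,(\log\log m)^2)$ such that the following hold for the games of Definition 1.*

*(a) Given a target $b$, a polynomial-time algorithm with an NP oracle finds one of two things: a strategy $\sigma$ with $L(\sigma)\le\alpha b$, or an opponent strategy $\tau$ with polynomially many memory states such that no $\sigma$ has $L(\sigma,\tau)\le b$.*

*(b)* Refute$(\alpha)$ *belongs to NP, as a promise problem.*

*(c) With the same resources one can find $O(m\log m)$ strategies such that, for every $\sigma$, one of them, say $\sigma'$, has $L(\sigma')\le4\alpha L(\sigma)$.*

*The agent's strategies are executed as in Theorem 1.*

**Proof.** (a) Put $J=\lfloor\log m\rfloor$ and $\tilde b_j=\min_{k\ge2^j}b_k$. For $j=0,\dots,J$, create a budget with integer $2^j$ and costs $2^jc/\tilde b_j$. By (1), $L(\sigma,\tau)\le b$ implies that all budgets are met.

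Apply Theorem 1 and set $\alpha=2\rho$. A refutation yields $\tau$ by Proposition 3. Otherwise, for $2^j\le k<2^{j+1}$,
$$L_k(\sigma)\le2L_{2^j}(\sigma)\le2\rho\tilde b_j\le\alpha b_k.$$

(b) On a positive instance, this algorithm must return a refutation. A negative instance has none, by Proposition 3. Checking a refutation needs no oracle.

(c) If $\mu=0$, take $\sigma_0$. Otherwise, call $(a_0,\dots,a_J)$ a *profile* if its entries have the form $2^i\mu/m$ with $i\ge0$, if $a_0<2\mu$, and if $a_{j+1}\in\{a_j,2a_j\}$. There are $O(m\log m)$ profiles. For each, run (a) with $b_k=2a_{\lfloor\log k\rfloor}$, and keep the agent strategies obtained.

A strategy with $L_1(\sigma)>\mu$ is L-dominated by $\sigma_0$. We may thus assume $\mu/m\le L_1(\sigma)\le\mu$. By (1), rounding each $L_{2^j}(\sigma)$ up to an allowed value gives a profile. Its target satisfies $L(\sigma)\le b\le4L(\sigma)$, and so cannot be refuted. □

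Part (a) is an approximate minimax theorem. Suppose the agent can meet the target against each opponent with this polynomial amount of memory, *when that opponent's strategy is revealed in advance*. Then a single strategy meets $\alpha b$ against all opponents. The exact statement is false:

**Example 2.** *Group the scenarios in pairs. The agent charges 1 to one scenario of each pair in turn, and then names a pair. The opponent charges 1 to a scenario of that pair. The value is 2. But an opponent with fewer than $2^{m/2}$ memory states confuses two sequences of choices. If the agent names a pair on which they differ, one of the two plays costs at most 1 in every scenario.*

## 4 REFINING ROBUSTNESS

Perny and Spanjaard (2003) refine Lorenz dominance by an OWA criterion with decreasing weights. In a game, the worst-case value of such a criterion is not determined by $L(\sigma)$, since the components of $L(\sigma)$ may be attained on different plays. Theorem 1 still applies, once the agent is made to announce the shape of the costs as they accumulate.

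We consider any criterion $\varphi:\mathbb R_+^m\to\mathbb R_+$ satisfying two axioms.

**L-Monotonicity.** $L(y)\le L(y')$ implies $\varphi(y)\le\varphi(y')$.

**Homogeneity.** $\varphi(\lambda y)=\lambda\varphi(y)$ for all $\lambda\ge0$.

They hold for every OWA with nonnegative, nonincreasing weights.

**Theorem 3.** *Let $\varphi$ satisfy these axioms, and suppose that its values at rational vectors can be compared in polynomial time. In a game without chance nodes, one can find and execute, in polynomial time with an NP oracle, a strategy whose worst-case $\varphi(Y)$ is within $O(\log^2m\,(\log\log m)^2)$ of the optimum.*

**Proof.** Let $\varphi^*$ be the optimum. If $\mu=0$, use $\sigma_0$.

Otherwise, some optimal strategy $\sigma^*$ has $L_1(Y)\le\mu$ on all its plays. Indeed, a vector with $L_1>\mu$ is L-dominated by every outcome of $\sigma_0$, so if an optimal strategy allowed one, $\sigma_0$ would be optimal too. Some play of $\sigma^*$ has total cost at least $\mu$, so $\varphi(\mu/m,\dots,\mu/m)\le\varphi^*$.

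For a profile $a$, take the least concave majorant on $[0,m]$ of the points $(0,0)$, $(2^j,a_j)$ and $(m,a_J)$. It is nondecreasing, so its values at $1,\dots,m$ form the Lorenz vector of some $z(a)\in\mathbb Q_+^m$.

Let $y$ be the cost of a prefix of a play of $\sigma^*$. Define its profile $a$ by rounding up, as in Theorem 2(c).

- If $L_1(y)\ge\mu/m$, then $L(z(a))\le2L(y)$.
- Otherwise $a_j\le2^j\mu/m$, so $L_k(z(a))\le k\mu/m$ for all $k$.

In both cases,
$$\varphi(z(a))\le2\varphi^*.\tag{9}$$

For each threshold $t$ among the values $\varphi(z(a))$, extend the game as follows. The node also records a profile, initially the least one. After each arc $e$ is selected, the agent announces a profile $a'$ that is at least the recorded one and satisfies $\varphi(z(a'))\le t$. It becomes the recorded profile.

There is a budget $(j,x)$, with integer $2^j$, for each $j$ and each possible value $x$ of a $j$th entry. The announcement charges $2^jc(e)/a'_j$ to budget $(j,a'_j)$, for every $j$. The extended game has polynomial size and $G=O(\log^2m)$ budgets.

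Suppose the agent follows $\sigma^*$ and announces the profile of the accumulated cost, including $e$. The arcs charged to $(j,x)$ then lie in a prefix whose cost has $L_{2^j}\le x$. So all budgets are met. By (9), these announcements are allowed for some $t\le2\varphi^*$.

Take the least $t$ for which Theorem 1 returns a strategy. By Proposition 3, $t\le2\varphi^*$. Consider a play of this strategy with final profile $a$. Subadditivity of $L_{2^j}$ and a geometric sum give
$$L_{2^j}(Y)\le\sum_{x\le a_j}\rho x\le2\rho a_j.$$
By (1), $L(Y)\le4\rho L(z(a))$. Hence $\varphi(Y)\le4\rho t\le8\rho\varphi^*$. □

## 5 CONCLUSION

Up to a factor slightly above $\log^2m$, robust play in an acyclic game is governed by weighted sums that the opponent may change within a polynomial menu. Slightly below that factor, the problem retains the hardness of PSPACE under quasi-polynomial reductions. Through the correspondence in Section 2, the same classification holds for feasibility under many almost-sure bounds on nonnegative costs in finite-horizon Markov decision processes.

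The polynomials involved are large, and the algorithm is not proposed for practical use. It would be useful to know how small the menus can be, whether the $\log\log m$ factors are necessary, and whether Proposition 1 holds under polynomial reductions. Games in which costs can be refunded are not covered, since our prices only rise.

## References

N. Alon, O. Goldreich, J. Håstad and R. Peralta (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3.

J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM* 44.

A. Belgi and Z. Nutov (2026). Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

T. Brihaye and A. Goeminne (2023). Multi-weighted reachability games. *Reachability Problems*.

C. Carlson, Y. Makarychev and R. Mosenzon (2026). Hardness of approximation for shortest path with vector costs. *SODA*.

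D. Chakrabarty and C. Swamy (2019). Approximation algorithms for minimum norm and ordered optimization problems. *STOC*.

K. Chatterjee, L. Doyen, T. Henzinger and J.-F. Raskin (2010). Generalized mean-payoff and energy games. *FSTTCS*.

C. Chekuri and M. Pál (2005). A recursive greedy algorithm for walks in directed graphs. *FOCS*.

A. Condon, J. Feigenbaum, C. Lund and P. Shor (1995). Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. *Chicago J. Theoretical Computer Science*.

I. Dinur and S. Safra (2004). On the hardness of approximating label-cover. *Information Processing Letters* 89.

V. Guruswami, C. Umans and S. Vadhan (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56.

S. Li, C. Xu and R. Zhang (2024). Polylogarithmic approximations for robust s-t path. *ICALP*.

D. Marx (2013). Completely inapproximable monotone and antimonotone parameterized problems. *J. Computer and System Sciences* 79.

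J. McMahan (2025). Polynomial-time approximability of constrained reinforcement learning. *ICML*.

C. Papadimitriou and M. Yannakakis (2000). On the approximability of trade-offs and optimal access of web sources. *FOCS*.

P. Perny and O. Spanjaard (2003). An axiomatic approach to robustness in search problems with multiple scenarios. *UAI*. arXiv:1212.2496.

P. Perny, P. Weng, J. Goldsmith and J. Hanna (2013). Approximation of Lorenz-optimal solutions in multiobjective Markov decision processes. *UAI*.

R. T. Rockafellar and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *J. Banking & Finance* 26.

L. Rohwedder (2026). Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212.

P. Seymour (1995). Packing directed circuits fractionally. *Combinatorica* 15.

L. Stockmeyer (1983). The complexity of approximate counting. *STOC*.

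C. Umans (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*.
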